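# Shrinkage That Inflates: Lower Bounds for Variational Gibbs Inference under a Sparse R2D2 Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R2D2-Net is a Bayesian neural network fitted by alternating weight draws with Gibbs draws of the shrinkage scales. Its contraction theory requires a very small Dirichlet concentration. We prove that in this regime the iteration, run with the exact R2D2 conditionals, inflates the weights for a long time. Take $n$ observations of $D$ independent uniform inputs, with $D/n$ above a power of $\log D$, concentration at most $1/D$, and first-layer width and tail parameter at most $n$. For any likelihood, with exact or prior-variance Gaussian weight draws, a constant fraction of the first-layer weights grows by a factor $e^{c\sqrt t}$ in $t$ sweeps. Up to logarithms, this lasts $(D/n)^2$ sweeps, and that duration is sharp in linear regression. For a fixed nonconstant teacher network and $\log D\ll n\le D^{1/2-\varepsilon}$, we give hyperparameters under which the posterior contracts at rate $\sqrt{\log D/n}$. Yet the exact sampler, started from the prior or from unit scales, has error bounded away from zero for $(D/n)^2/\mathrm{polylog}\,D$ sweeps. In linear regression we also prove a $t^{-1/2}$ lower bound on the squared error of optimized mean-field weight draws.

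## 1 Introduction

Global–local shrinkage priors are meant to remove the irrelevant weights of a Bayesian neural network (BNN) and keep the relevant ones. Chan, Zhang, Yin and Yu [1] argue that a strong pole at zero and heavy tails serve this purpose best, and that they prevent inflated variances. They therefore adopt the R2D2 prior [2]. They state a posterior contraction theorem, whose proof takes the Dirichlet concentration $a$ of order at most $D^{-(1+u)}$ for $D$ inputs, and they propose a variational Gibbs algorithm.

A natural strengthening would give the same rate for the output of the algorithm after a moderate number of sweeps. We show that this is impossible for the algorithm with exact scale conditionals. For small $a$, the pole and the tail together make the prior almost flat in the logarithms of the local scales. These logarithms then perform random walks, and $n$ observations are too few to hold $D\gg n$ walks down.

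**Contribution summary:** All results concern small $a$. Results (1)–(3) take independent uniform inputs.

1. For every architecture and likelihood, we bound the growth of the first-layer weights from below by a log-normal law. This covers exact weight draws and Gaussian draws that use the prior variance, for up to about $(D/n)^2$ sweeps (Theorem 1).
2. In linear regression, started from scales of order one, the upper quartile of the weight magnitudes peaks at $\exp(D/n)$, up to logarithmic factors in the exponent (Theorem 2).
3. Suppose the start is exchangeable, the weight step is exact or suitably optimized with a controlled Kullback–Leibler (KL) term, and $D$ is large enough compared with $n^2$ and the width. Then the predictive distribution ignores the relevant inputs for a number of sweeps nearly quadratic in $D$ (Theorem 3). This can happen while the posterior itself contracts at the sparse rate (Corollary 1).
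4. In linear regression with a dense start, optimized mean-field draws leave an average squared error of at least $cD/(n\sqrt t\log D)$, over a similarly long range of $t$ (Theorem 4).

## 2 Related Works

**Global–Local Shrinkage Priors.** The R2D2 prior and its Gibbs conditionals are due to Zhang et al. [2], and are related to the Dirichlet–Laplace prior [3]. The contraction argument of [1] follows Sun, Song and Liang [4]. These contraction results concern the exact posterior, and we do not rely on them.

**Posterior Computation with Shrinkage Priors.** Geometric ergodicity at fixed dimension is known for normal–gamma and Dirichlet–Laplace samplers [5] and for half-$t$ samplers [6]. Biswas et al. [6] also find empirically that fewer than $1000$ sweeps can suffice for $10^5$ covariates under half-$t$ priors. Gruber et al. [7] correct the update order of the Dirichlet–Laplace sampler. They suggest that numerical and mixing problems arise for very small $a$, and leave this open. Gibbs steps are combined with variational inference in [8].

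**Slow Markov Chains.** It is classical that a Gibbs sampler can be null under an improper variance prior [9], or behave like a random walk in the tails [10]. Posterior concentration does not imply rapid mixing [11], and local samplers can fail from cold starts in suitably constructed regression problems [12]. Our comparison of a limited drift budget with the spread of many walks is the accounting of Aldous's "Up the River" problem, solved by Tang and Tsai [13].

What we add is a bound on that budget for an arbitrary network likelihood and for the hierarchical R2D2 update. To our knowledge, neither the transient inflation nor the quadratic lower bound for prediction was known.

## 3 Preliminaries

**Network.** The design $X\in[-1,1]^{n\times D}$ has columns $X_j$, and the response vector is $y$. The first layer has weight matrix $W\in\mathbb R^{H\times D}$, with $H\le D$. Counting any biases, it has $p\in[HD,H(D+1)]$ parameters. We write $\theta=(W,\vartheta)$ for all network parameters.

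The response law $p_\theta(\cdot\mid x)$ may be any function of $(Wx,\vartheta)$, so the depth, activation and loss are unrestricted. The *linear model* has $H=1$, $p=D$ and likelihood $\exp(-\|y-Xw\|^2/2)$.

**Generalized Inverse Gaussian.** The law $\mathrm{giG}(\chi,\beta,\nu)$ has density proportional to $z^{\nu-1}e^{-(\beta z+\chi/z)/2}$. Gamma and exponential laws are parametrized by their rates.

**The R2D2 Prior.** With $\lambda_j=\phi_j\omega$ and $a=a_\pi$ in the notation of [1], the prior on a layer is
$$
w_j\sim\mathcal N(0,v_j),\quad v_j=\psi_j\lambda_j/2,\quad \psi_j\sim\mathrm{Exp}(1/2),\quad \lambda_j\mid\xi\sim\mathrm{Ga}(a,\xi),\quad \xi\sim\mathrm{Ga}(b,1),
$$
and $\omega=\sum_j\lambda_j$. We write $\Pi_v$ for the product Gaussian prior of $\theta$ given the scales of all layers.

**Notation.** Put $\ell=\log D$. Limits are taken as $D\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ may change from line to line. We write TV for total variation distance and $d$ for Hellinger distance. Set
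$$
K=400\ell,\qquad \varsigma_j^2=\lambda_j\min(\psi_j,K)/2,\qquad \rho=\ell^{10}\,\frac{n+pa+b}{D}.
$$
Thus $\varsigma_j=\sqrt{v_j}$ unless $\psi_j$ is exceptionally large. If $a\le1/D$ and $H,b\le n$, then $\rho\le4n\ell^{10}/D$.

## 4 Methodology

### 4.1 The Variational Gibbs Sweep

Sweep $t$ acts on the first-layer scales $(\psi^{t-1},\lambda^{t-1})$ as follows.

1. Draw $\theta^t$ from a law $q_t$, which may depend on the data and the past.
2. Draw $\psi_j^t\sim\mathrm{giG}\big(2(w_j^t)^2/\lambda_j^{t-1},\,1,\,\tfrac12\big)$ independently.
3. Draw $\xi^t\sim\mathrm{Ga}(pa+b,\,1+\omega^{t-1})$.
4. Draw $\lambda_j^t\sim\mathrm{giG}\big(2(w_j^t)^2/\psi_j^t,\,2\xi^t,\,a-\tfrac12\big)$ independently.

Steps 2–4 are the full conditionals of the prior. They differ from the algorithm printed in [1] in three ways.

- The index in step 4 is printed there as $pa-p/2$, whereas the conditional has index $a-1/2$.
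- That algorithm draws $\omega$ before the proportions $\phi_j$, which is the ordering problem described in [7]. Remark 2 treats the order given in the text of [1].
- We set its extra multipliers $\sigma_{jl}$ to one. If they are kept and changed only between sweeps, the ratios $w_{jl}/\sigma_{jl}$ follow the sweep above.

### 4.2 Three Kinds of Weight Step

**W1 (prior variance).** The entries of $W$ are independent $\mathcal N(\mu_j,v_j)$ with arbitrary means. This is the variational family of [1], with any optimizer for the means.

**W2 (likelihood driven).** The density $dq_t/d\Pi_v$ depends on $W$ only through $XW^\top$. Exact and tempered conditional posteriors are of this kind. So is any maximizer of a finite evidence lower bound over all Gaussians, or over the means alone with the variances $v$. Indeed, replacing the law of $W$ given $(XW^\top,\vartheta)$ by its prior version stays within these families, preserves the expected log-likelihood, and lowers the KL term unless nothing changes.

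**W3 (fitted variance).** In the linear model, $q_t$ is Gaussian and its precision matrix has diagonal entries at most $1/v_j+n$. The exact conditional and its optimal mean-field approximation both qualify, because their diagonal entries are $1/v_j+\|X_j\|^2$.

### 4.3 The Mechanism

Without data, and with $a=\xi=0$, a sweep multiplies each $\sqrt{v_j}$ by the absolute value of an independent Cauchy variable. Keeping the $D$ resulting random walks below a fixed level for $t$ steps needs a total downward displacement of order $D\sqrt t$.

Lemma 3 shows that, up to logarithms, the prior supplies at most $pa+b$ per sweep. A W2 step supplies at most $n$ per sweep and neuron, however informative the likelihood is. Most walks are therefore unrestrained while $\rho\sqrt t\ll1$.

## 5 Lower Bounds for the R2D2-Net

**Regularity Conditions.** Each result says which of the following it uses.

- **A.1** The entries of $X$, and of any test input, are independent and uniform on $[-1,1]$.
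- **A.2** Within each row of $W$ the starting variances $v_j^0$ are exchangeable, and $\max_j\psi_j^0\le10\ell$ w.h.p.
- **A.3** For some $B\ge n$, w.h.p. $\mathrm{KL}(q_t\,\|\,\Pi_{v^{t-1}})\le Bt$ for all $t\le T$.

Condition A.2 holds for unit starting scales. It also holds for a draw from the prior, which is the start used in [1]. For the exact conditional, A.3 holds whenever the log-likelihood has oscillation at most $B$. We verify it for unbounded regression networks in the proof of Corollary 1.

**Theorem 1 (Inflation).** *Use W1, or use W2 and assume A.1. Start from any positive scales. If $t\to\infty$ and $\rho\sqrt t\to0$, then for any given row $w$ of $W$ and every fixed $z\in\mathbb R$,*
$$
\frac1D\,\#\Big\{j:\ |w_j^t|\ge\varsigma_j^0\exp\big(\tfrac\pi2z\sqrt t\big)\Big\}\ \ge\ 1-\Phi(z)-o_P(1),
$$
*where $\Phi$ is the standard normal distribution function.*

**Theorem 2 (Height of the peak).** *Consider the linear model under A.1, with $n\le D/\ell^{12}$ and $\|y\|^2\le D$ w.h.p. Let $b$ and $C_0$ be fixed, and let $D^{-C_0}\le a\le n/D$. Run the exact Gibbs sampler from independent $\psi_j^0,\lambda_j^0\sim\mathcal U[1,2]$, and let $m_t$ be the $\lceil D/4\rceil$-th largest of the $|w_j^t|$. Then w.h.p.*
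$$
\frac{D}{n\ell^{11}}\ \le\ \max_{t\le e^{D/2}}\log m_t\ \le\ \frac{CD\ell}{n}.
$$
*The lower bound is reached at $t=\lceil(D/n)^2\ell^{-22}\rceil$.*

**Remark 1.** By the upper bound, the conclusion of Theorem 1 fails in this example when $t$ is a large multiple of $(D/n)^2\ell^2$. The range of $t$ in Theorem 1 is thus optimal up to logarithms.

Inflation alone does no harm to weights whose scales start extremely low. The next theorem shows that an exchangeable start cannot exploit this, because the relevant inputs then start low as well. Let $p_t(\cdot\mid x)=\int p_\theta(\cdot\mid x)\,q_t(d\theta)$ be the predictive law at sweep $t$.

**Theorem 3 (Relevant inputs are ignored).** *There is an absolute constant $C_*$ with the following property. Use W2 and assume A.1–A.3. Let $J$ be a nonrandom set of $s\ge1$ inputs, put $Q=Hs\ell$, and suppose that*
$$
Q^{C_*}\Big(\rho\sqrt T+\frac{nB}{D}\Big)\to0. \tag{1}
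$$
*Let $x$ be a test input, and obtain $x'$ by redrawing its coordinates in $J$. Then*
$$
\max_{t\le T}\ \mathbb E\,\mathrm{TV}\big(p_t(\cdot\mid x),\,p_t(\cdot\mid x')\big)\to0 .
$$
*This remains true if, after each sweep, all $\lambda_j$ of the layer are multiplied by a common factor chosen from the data and the past.*

**Remark 2.** Theorem 3 also holds for the order $\psi,\omega,\xi,\phi$ of [1, Section 4.2], with index $a-1/2$ in the last draw. For this we assume that w.h.p. $\xi^0\omega^0\le2(pa+b)+20\ell$ and at least half of the first row has $\psi_j^0\ge1/10$. A draw from the prior satisfies both conditions.

**Corollary 1 (A good posterior and a failing sampler).** *Fix the depth, the hidden widths and a 1-Lipschitz activation. Let the true regression function be a fixed nonconstant function of the first $s$ inputs that this architecture represents. Let the noise be $\mathcal N(0,1)$, write $p^*$ for the true law, and assume A.1. Give each layer the R2D2 prior with $a=D^{-1-u}$, where $u,b>0$ are fixed. Suppose that $\ell=o(n)$ and $n\le D^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$.*

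1. *The posterior contracts at rate $\sqrt{\ell/n}$ in Hellinger distance.*
2. *Run the exact Gibbs sampler in all layers, from a start that satisfies A.2 and has all variances at most $D^{C_0}$ w.h.p., for a fixed $C_0$. Then, for an absolute constant $C$,*
$$
\liminf_{D\to\infty}\ \min_{t\le(D/n)^2\ell^{-C}}\ \mathbb E\,d(p_{\theta^t},p^*)>0 .
$$

Fitting the mean-field variances caps them at order $1/n$ for a standardized design. Shrinkage nevertheless remains slow.

**Theorem 4 (Slow shrinkage).** *Use W3, with any $n$ and any data. Suppose that $n(\varsigma_j^0)^2\ge D^{-C_0}$ for all $j$ and a fixed $C_0$. If $t/\ell^2\to\infty$ and $\ell^{10}(1+Da+b)\sqrt t/D\to0$, then w.h.p., for every $w^*\in\mathbb R^D$,*
$$
\frac1t\sum_{i=t+1}^{2t}\mathbb E_{q_i}\|w-w^*\|^2\ \ge\ \frac{cD}{n\ell\sqrt t}.
$$

**Remark 3.** Let $a\le s/D$ and let $b$ be fixed. Then this average, which discards half of the run as burn-in, misses the sparse rate $s\ell/n$ for all $\ell^2\ll t\le(D/s)^2\ell^{-21}$.

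## 6 Discussion

**What an Improved Algorithm Must Change.** Corollary 1 concerns exact weight draws, so a more accurate variational family does not remove the obstruction. Theorem 3 allows arbitrary layerwise rescaling, so a better update of the global scale does not remove it either, as long as A.3 holds. The theorem leaves room for starts that screen the inputs using the responses, and for local-scale updates that integrate out the weights.

**Limitations.** The results address the small values of $a$ used in the theory of [1]. They say nothing about the value $0.6$ used in its experiments. The powers of $\ell$ and $H$ are not optimized, and the statements are asymptotic. We prove a matching upper bound for Theorem 1 only. Mean-field steps with fitted variances are treated only in the linear model.

## 7 Conclusion

A small Dirichlet concentration can make the R2D2 posterior contract at the sparse rate, but it leaves the Gibbs sweep almost no restoring force. In the settings above, the sweep inflates a constant fraction of the weights and misses the relevant inputs for a number of sweeps nearly quadratic in the input dimension. A contraction guarantee for the posterior therefore cannot be extended to runs shorter than this.

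## Appendix: Technical Details

**Overview.** We prove four lemmas and then the main results. Lemma 3 is the central step.

The letter $g$ denotes a half-normal variable $|\mathcal N(0,1)|$. An event is *negligible* if its conditional probability is $O(D^{-7})$. Lemma 3 discards $O(D)$ negligible events per row and sweep. There are at most $D$ rows and $D^2$ sweeps, so w.h.p. none of them occurs.

We use three facts about the giG family.

- **G1.** If $Z\sim\mathrm{giG}(\chi,\beta,\nu)$, then $cZ\sim\mathrm{giG}(c\chi,\beta/c,\nu)$ and $1/Z\sim\mathrm{giG}(\beta,\chi,-\nu)$. By monotone likelihood ratios, $Z$ is stochastically increasing in $\chi$ and $\nu$, and decreasing in $\beta$.
- **G2.** If $Z\sim\mathrm{giG}(r^2,1,\frac12)$, then $Z$ dominates $g^2$ and $\mathbb Ee^{3Z/8}=2e^{r/2}$. Hence the event $Z>2r+K/2$ is negligible.
- **G3.** Propose $m^2/g^2$ and accept it with probability $\exp(-\beta m^2/(2g^2))$. An accepted value has law $\mathrm{giG}(m^2,\beta,-\frac12)$. Rejection has probability $1-e^{-m\sqrt\beta}\le m\sqrt\beta$.

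**Lemma 1 (Design).** *Let $X$ be $m\times D$, $m\le D$, with independent $\mathcal U[-1,1]$ entries. The following hold w.h.p.*

1. *Every set $G$ of at least $2m$ columns satisfies $\sum_{j\in G}X_jX_j^\top\succeq D^{-6}I$.*
2. *Given $\gamma\le1$ with $\gamma D\ge10m\ell$, every set $G$ of at least $\gamma D$ columns satisfies $\sum_{j\in G}X_jX_j^\top\succeq c\gamma^3D\,I$.*

*Proof.* For a unit vector $\alpha$, the density of $\langle X_j,\alpha\rangle$ is at most $1/\sqrt2$ [14]. Take an $(\epsilon/\sqrt m)$-net of the sphere. By a union bound, the probability that some unit $\alpha$ has $|\langle X_j,\alpha\rangle|\le\epsilon$ for $k$ columns is at most
$$
(3\sqrt m/\epsilon)^m(9D\epsilon/k)^k .
$$
For part 1 take $k=2m$ and $\epsilon=D^{-3}$, which gives at most $(61/D)^m$. For part 2 take $k=\lceil\gamma D/2\rceil$ and $\epsilon=\gamma/100$, which gives at most $e^{2m\ell-\gamma D/2}$. ∎

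**Lemma 2 (Few coordinates dominate).** *Let $Y_j=m_j/g_j$ for $j\le D$, with constants $m_j>0$ and independent $g_j$. Outside a negligible event, the following holds for all integers $k\ge20\ell$. Every vector $\zeta$ that agrees with $Y$ outside $k$ coordinates satisfies $\|\zeta\|_1\le13\ell\sqrt k\,\|\zeta\|_2$.*

*Proof.* If $4k\ge D$, use Cauchy–Schwarz. Otherwise choose $x$ with $\sum_j\mathbb P(Y_j\ge x)=4k$. The distribution function of $g$ is concave, so $\mathbb P(Y_j\ge\eta x)\le\mathbb P(Y_j\ge x)/\eta$ for $\eta\le1$. Integrating over $\eta$, with the trivial bound for $\eta<1/D$, gives
$$
\mathbb E\sum_j\min(Y_j/x,1)\le1+4k\ell .
$$
By Chernoff's bounds, except with probability $3e^{-k/2}$,
$$
2k\le\#\{j:Y_j\ge x\}\le8k,\qquad \sum_j\min(Y_j,x)\le10k\ell x .
$$
Then $\|\zeta\|_2\ge x\sqrt k$. At most $9k$ coordinates are altered or have $Y_j\ge x$, and they contribute at most $3\sqrt k\|\zeta\|_2$ to $\|\zeta\|_1$. The others contribute at most $10k\ell x\le10\ell\sqrt k\|\zeta\|_2$. Finally, sum the failure probabilities over $k$. ∎

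**Lemma 3 (Comparison with free walks).** *Use W1, or W3, or W2 with A.1 and $2n<D$. Let $\ell\le A\le D$, and suppose that w.h.p.*
$$
\xi^t\omega^{t-1}\le A\quad\text{for all }t\le D^2. \tag{2}
$$
*For each row one can construct independent half-normal variables $g_j^t,\tilde g_j^t$, independent of the data and the start, with the following property. Put $S_j(t)=\sum_{i\le t}\log(g_j^i/\tilde g_j^i)$. Then w.h.p., in every row and for all $t\le D^2$,*
$$
\sqrt{v_j^t}\ \ge\ \zeta_j^t:=\zeta_j^0\,e^{S_j(t)-\Lambda_j(t)-\tilde\Lambda_j(t)},\qquad |w_j^t|\ge\zeta_j^t\tilde g_j^t .
$$
*The losses $\Lambda_j,\tilde\Lambda_j$ start at zero and are nondecreasing, and*
$$
\sum_j\tilde\Lambda_j(t)\le C\ell^7At+C\ell^4\sqrt{AD}.
$$

- *Under W1, $\zeta^0=\varsigma^0$ and $\Lambda_j=0$.*
- *Under W2, $\zeta_j^0=\varsigma_j^0$ for all but $2n$ indices, and $\sum_j\Lambda_j(t)\le Cn\ell t$.*
- *Under W3, $\zeta^0=\varsigma^0$ and $\Lambda_j(t)-\Lambda_j(t-1)=\frac12\log\big(1+n(\zeta_j^{t-1})^2\big)$.*

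*Proof.* We maintain $\zeta_j\le\varsigma_j$ by induction, using primes for the values after the sweep. We discard the negligible events on which some $g_j$ or $\tilde g_j$ leaves $[D^{-8},\sqrt K/4]$, or some $\psi_j'<D^{-16}$. If a discarded event occurs, the walks are continued with fresh variables.

*Step 1: the weight draw.* We construct $\underline w_j\le|w_j|$ of the form $\zeta_jg_je^{-\Delta_j}$, where $\Delta_j\ge0$ is the increment of $\Lambda_j$.

Reveal the coordinates one at a time. Suppose that $w_j$ is conditionally Gaussian with standard deviation at least $\sigma$. Whatever its mean, $|w_j|$ dominates $\sigma g$. The quantile transform then gives a half-normal $g_j$, independent of everything revealed earlier, with $|w_j|\ge\sigma g_j$.

Under W1 take $\sigma=\zeta_j$. Under W3 the conditional variance is at least $(1/v_j+n)^{-1}$, so take $\sigma^2=\zeta_j^2/(1+n\zeta_j^2)$.

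Under W2, first condition on $(XW^\top,\vartheta)$. The row is then $\mathcal N(0,\operatorname{diag}v)$ conditioned on $Xw$. Let $\mathcal T$ index the $2n+1$ largest $\zeta_j$, let $\tau$ be the smallest of these values, and set $\hat\zeta_j=\min(\zeta_j,\tau)$. Relabel so that $\mathcal T$ comes last, and put $M_j=\sum_{i>j}\hat\zeta_i^2X_iX_i^\top$. For $j\notin\mathcal T$,
$$
\operatorname{Var}(w_j\mid Xw,w_1,\dots,w_{j-1})=\Big[\frac1{v_j}+X_j^\top\Big(\sum_{i>j}v_iX_iX_i^\top\Big)^{-1}X_j\Big]^{-1}\ \ge\ \hat\zeta_j^2\,\frac{\det M_j}{\det M_{j-1}} .
$$
The inequality uses monotonicity in $v$ and the matrix determinant lemma. Take the right side as $\sigma^2$. The losses telescope, and Lemma 1(1) gives
$$
\sum_{j\notin\mathcal T}\log\frac{\det M_{j-1}}{\det M_j}=\log\frac{\det M_0}{\det M_{D-2n-1}}\le n\log\frac{\tau^2nD}{\tau^2D^{-6}}\le8n\ell .
$$

For $j\in\mathcal T$, apply the same variance formula with the sum over $\mathcal T\setminus\{j\}$. Given the coordinates outside $\mathcal T$, the variance of $w_j$ is at least $\tau^2/(1+nD^6)$. So the event $|w_j|<\tau D^{-12}$ is negligible, and we set $\underline w_j=\tau D^{-13}g_j$ with a fresh $g_j$.

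It remains to bound the loss from replacing $\zeta$ by $\hat\zeta$. In the first sweep we absorb it into $\zeta^0$, which changes at most $2n$ coordinates. By the definition of $\zeta'$ in Step 2, we have $\zeta_j'\le\tau D^C$ for all $j$ and $\zeta_j'\ge\tau D^{-C}$ for $j\in\mathcal T$. The next replacement therefore lowers at most $2n$ logarithms, each by at most $C\ell$. This proves the bound on $\sum_j\Lambda_j$.

*Step 2: the scale draw.* Put $r_j^2=2w_j^2/\lambda_j$. By G1, given $w$, $\psi'$ and $\xi'$,
$$
\varsigma_j'^2\sim\mathrm{giG}\Big(\chi_j,\ \frac{4\xi'}{\min(\psi_j',K)},\ a-\tfrac12\Big),\qquad \chi_j=w_j^2\min(1,K/\psi_j').
$$
We claim that $\chi_j\ge\underline w_j^2$. This is clear if $\psi_j'\le K$. Otherwise G2 lets us assume that $r_j\ge\psi_j'/4$, and then
$$
\chi_j=\frac{\lambda_jr_j^2K}{2\psi_j'}\ge\frac{\lambda_jK^2}{32}\ge\frac{K\varsigma_j^2}{16}\ge\underline w_j^2 .
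$$
Also $\omega\ge2\|\zeta\|_2^2/K$. By (2), the second giG parameter is therefore at most
$$
\beta_j=\frac{2AK}{\|\zeta\|_2^2\min(\psi_j',K)} .
$$
By G1 we can couple $\varsigma_j'^2\ge U_j\sim\mathrm{giG}(\underline w_j^2,\beta_j,-\frac12)$, independently over $j$. Generate $U_j$ as in G3 from the proposal $\underline w_j^2/\tilde g_j^2$, using an independent draw upon rejection. We have
$$
\underline w_j\sqrt{\beta_j}\le\frac{K\sqrt A\,\zeta_j}{\|\zeta\|_2\sqrt{\min(\psi_j',1)}}\le D^9. \tag{3}
$$
By G1 and G2 applied to $\underline w_j^2/U_j$, the event $\sqrt{U_j}<\underline w_jD^{-5}$ is negligible. Define
$$
\zeta_j'=\begin{cases}\underline w_j/\tilde g_j&\text{upon acceptance},\\ D^{-13}\,\underline w_j/\tilde g_j&\text{upon rejection}.\end{cases}
$$
Then $\zeta_j'\le\varsigma_j'$, and each rejection adds $13\ell$ to $\tilde\Lambda_j$.

*Step 3: counting rejections.* Let $k_t$ be $\lceil20\ell\rceil$ plus the number of rejections in sweep $t$. Given the outcome of Step 1, the rejections are independent. By G2, G3 and (3), coordinate $j$ is rejected with probability at most
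$$
\mathbb E\min\Big(1,\frac{K\sqrt A\,\zeta_j}{\|\zeta\|_2\min(g,1)}\Big)\le\frac1D+C\ell^2\sqrt A\,\frac{\zeta_j}{\|\zeta\|_2}.
$$
Outside a negligible event, Chernoff's bound gives
$$
k_t\le C\ell^2\sqrt A\,\frac{\|\zeta^{t-1}\|_1}{\|\zeta^{t-1}\|_2}.
$$
Lemma 2, applied to $\underline w_j/\tilde g_j$, gives $\|\zeta^t\|_1/\|\zeta^t\|_2\le13\ell\sqrt{k_t}$. With $M=C\ell^6A$, it follows that
$$
k_1\le\sqrt{MD},\qquad k_{t+1}\le\sqrt{Mk_t}\le(M+k_t)/2 .
$$
Hence $\sum_{i\le t}k_i\le Mt+2\sqrt{MD}$. Multiplying by $13\ell$ completes the proof. ∎

The proof uses $\xi^t$ only through (2). It is also unaffected if all $\lambda_j$ and $\zeta_j^2$ are multiplied by a common factor between sweeps.

In our sweep, $\xi^t\omega^{t-1}$ is dominated by $\mathrm{Ga}(pa+b,1)$. So (2) holds with $A_0=2(pa+b)+20\ell$. If $\rho\to0$, then under W1 or W2 we obtain, w.h.p.,
$$
\frac1D\sum_j\big(\Lambda_j(t)+\tilde\Lambda_j(t)\big)\le\rho t+\sqrt\rho\qquad(t\le D^2). \tag{4}
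$$

**Lemma 4 (The free walk).** *The steps of $S=S_j$ are symmetric with variance $\pi^2/4$. For an integer $R\ge1$, put $f(0)=0$ and $f(t)=6(\sqrt{tR}+R)$ for $t\ge1$. Then*
$$
\mathbb P\big(\exists t\le D^2:S(t)>f(t)\big)\le C\ell e^{-2R},\qquad \inf_{t\ge0}\mathbb P\big(S(t)\ge f(t)+3\sqrt t\big)\ge e^{-CR}.
$$

*Proof.* A step is the logarithm of an absolute Cauchy variable. Thus $\mathbb Ee^{\eta S(1)}=1/\cos(\pi\eta/2)$, which gives the variance and is at most $e^{2\eta^2}$ for $|\eta|\le1/2$. Doob's inequality with $\eta=\min(1/2,\sqrt{R/m})$ gives
$$
\mathbb P\Big(\max_{t\le m}S(t)\ge4(\sqrt{mR}+R)\Big)\le e^{-2R}.
$$
Summing over dyadic $m$ proves the first bound.

For $1\le t\le2R$, the second event occurs if the first step exceeds $19R$ and the remaining steps have nonnegative sum. For $t>2R$, split the steps into $R$ blocks, each of length at least $t/(2R)$. It suffices that each block sum exceeds $22$ times the square root of its length. Each of these independent events has probability at least $c$, by the central limit theorem and the unbounded support of the steps. ∎

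**Proof of Theorem 1.** By (4) and Markov's inequality, all but $o(D)$ coordinates have total loss $o(\sqrt t)$. Since $n=o(D)$, Lemma 3 gives, for all but $o(D)$ coordinates,
$$
\log\big(|w_j^t|/\varsigma_j^0\big)\ge S_j(t-1)+\log g_j^t-o(\sqrt t).
$$
The variables $S_j(t-1)+\log g_j^t$ are i.i.d. over $j$. After division by $\pi\sqrt t/2$ they converge in law to $\mathcal N(0,1)$. Chebyshev's inequality for their empirical distribution finishes the proof. ∎

**Proof of Theorem 2.** At the stated time we have $t\to\infty$ and $\rho\sqrt t=O(1/\ell)$. The lower bound follows from Theorem 1 with $z=0.65$, because $0.65>2/\pi$ and $1-\Phi(0.65)>1/4$.

For the upper bound, fix data that satisfy Lemma 1(1) and $\|y\|^2\le D$. With $\Sigma=I+X\operatorname{diag}(v)X^\top$, put
$$
Z(v)=\int e^{-\|y-Xw\|^2/2}\,d\Pi_v=(\det\Sigma)^{-1/2}e^{-y^\top\Sigma^{-1}y/2}. \tag{5}
$$
Let $\pi$ be the prior density of $(\psi,\lambda)$. The measure with density $\pi Z$ is invariant for the chain.

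On $[1,2]^{2D}$, restricting to $\xi\in[1,2]$ shows that $\pi\ge(ca)^D$, and (5) gives $Z\ge e^{-CD\ell}$. So the starting density is at most $e^{CD\ell}\pi Z$, and invariance preserves this bound. For every $t$ and every set $E$,
$$
\mathbb P(w^t\in E)\le e^{CD\ell}\,\sup_v\int_Ee^{-\|y-Xw\|^2/2}\,d\Pi_v .
$$
Let $E$ be the set where at least $2n$ of the $|w_j|$ exceed $e^h$. There are two cases.

- If at least $2n$ of the $v_j$ exceed $e^h$, the integral is at most $(e^hD^{-6})^{-n/2}$, by (5) and Lemma 1(1).
- Otherwise $E$ forces $|w_j|>e^h$ for some $j$ with $v_j\le e^h$. The integral is then at most $2D\exp(-e^h/2)$.

For $h=C'D\ell/n$ with $C'$ large, this gives $\mathbb P(w^t\in E)\le e^{-D}$. Since $2n\le D/4$, a union bound over $t\le e^{D/2}$ completes the proof. ∎

**Proof of Theorem 3.** Any common factors cancel in the ratios used below, so we omit them. Apply Lemma 4 with $R=\lceil\log Q\rceil$. We argue for one row and one $j\in J$, and take union bounds over the $Hs$ such pairs. The constant $C_*$ is chosen large compared with the absolute constant $C_1$ below.

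*Step 1: many irrelevant scales rise.* Let $I=\{i:v_i^0\ge v_j^0\}$. By exchangeability, $|I|<D/Q$ has probability at most $1/Q$. So w.h.p. $|I|\ge D/Q$ for all pairs.

The walks of Lemma 3 are independent of $I$. Put $\gamma=Q^{-C_1}$ with $C_1$ large. By Lemma 4 and Chernoff's bound, w.h.p. at every $t\le T$ at least $2\gamma D$ indices $i\in I$ have $S_i(t)\ge f(t)+3\sqrt t$.

Remove the set $J$, the $2n$ exceptional indices of Lemma 3, and the indices whose loss exceeds $\sqrt t$. By (1) and (4), this removes $o(\gamma D)$ indices. By A.2 we have $\varsigma_i^0=\sqrt{v_i^0}$. Thus for each $0\le t\le T$ there is a set $G_t$, disjoint from $J$, with
$$
|G_t|\ge\gamma D,\qquad \tfrac12\log(v_i^t/v_j^0)\ge f(t)+2\sqrt t\quad(i\in G_t). \tag{6}
$$

*Step 2: the relevant scale stays behind.* We show that w.h.p., for all $t\le T$,
$$
\tfrac12\log(v_j^t/v_j^0)\le f(t)+\sqrt t. \tag{7}
$$
Suppose that (6) and (7) hold at time $t-1$, that the KL bound of A.3 holds for $q_t$, and that $X$ satisfies Lemma 1(2). All of this is determined before $\theta^t$ is drawn.

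Write $V=\operatorname{diag}(v^{t-1})$ and $z=V^{-1/2}w$ for the row. Let $P$ be the orthogonal projection onto the range of $V^{1/2}X^\top$. Lemma 1(2), applied to $G_{t-1}$, gives
$$
h:=P_{jj}=v_jX_j^\top(XVX^\top)^{-1}X_j\le\frac{Cn}{\gamma^3D}\,e^{-2\sqrt{t-1}} .
$$
Under $\Pi_v$ we have $\mathbb Ee^{\|Pz\|^2/4}=2^{n/2}$. The Donsker–Varadhan inequality therefore gives $\mathbb E_{q_t}\|Pz\|^2\le4Bt+2n\le6Bt$.

By W2, given $Pz$ the variable $z_j$ is $\mathcal N((Pz)_j,1-h)$. Moreover $|(Pz)_j|\le\sqrt h\,\|Pz\|$. We use the standard bound
$$
\mathrm{TV}\big(\mathcal N(m,\sigma^2),\mathcal N(m',\sigma'^2)\big)\le C\,\frac{|m-m'|+|\sigma-\sigma'|}{\sigma}. \tag{8}
$$
It shows that $z_j$ can be coupled with a fresh standard normal variable, with failure probability at most $C\sqrt{hBt}$. Summed over all sweeps and pairs, this is at most $CHs\sqrt{nB/(\gamma^3D)}$, which tends to zero. We also record that
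$$
\mathbb E_{q_t}z_j^2\le1+6hBt\le2. \tag{9}
$$

By G1, the ratio $(w_j^t)^2/v_j^t$ is conditionally $\mathrm{giG}(\,\cdot\,,1,\frac12-a)$. Hence we may couple
$$
v_j^t\le v_j^{t-1}z_j^2/E_t, \tag{10}
$$
where $E_t$ is chi-squared with $1-2a$ degrees of freedom and independent of the earlier draws.

Add an independent chi-squared variable with $2a$ degrees of freedom to $E_t$, obtaining a squared half-normal $\tilde g^2$. The excess $\frac12\log(\tilde g^2/E_t)$ is nonnegative and has mean at most $Ca$. By Markov's inequality at dyadic times, its partial sums stay below $\sqrt t$ for all $t\le T$, except with probability $Ca\sqrt T\le C\rho\sqrt T$.

As long as the couplings succeed, $\frac12\log(v_j^t/v_j^0)$ is therefore at most a free walk plus $\sqrt t$. By Lemma 4, this walk stays below $f$ except with probability $C\ell/Q^2$. Both probabilities vanish after multiplication by $Hs$, and (7) follows by induction. No independence between this coupling and that of Step 1 is needed.

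*Step 3: prediction.* Work on the event described at the start of Step 2, for all pairs. Given $(XW^\top,\vartheta)$, the rows of $W$ are independent Gaussian vectors. Apply Lemma 1(2) to $X$ with the test input $x$ appended as a row. By (6) and (7), each row $w$ satisfies
$$
\operatorname{Var}(w^\top x\mid XW^\top,\vartheta)=\min_{\alpha\in\mathbb R^n}\sum_iv_i\big(x_i-\langle X_i,\alpha\rangle\big)^2\ge c\gamma^3D\max_{j\in J}v_j .
$$
By (9), $\mathbb E_{q_t}\big(w^\top(x-x')\big)^2\le8s^2\max_{j\in J}v_j$.

Apply (8) to each row conditionally, and then average. Under $q_t$, the laws of $(Wx,\vartheta)$ and $(Wx',\vartheta)$ are within total variation distance $CHs/\sqrt{\gamma^3D}\to0$. The same bound holds for the predictive laws. The excluded events have probability $o(1)$, uniformly in $t\le T$. ∎

**Proof of Remark 2.** In this order, one draws $\psi'$ and then
$$
\omega'\sim\mathrm{giG}(\omega\Upsilon,2\xi,-\nu),\qquad \Upsilon=\sum_jr_j^2/\psi_j',\qquad \nu=p/2-pa .
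$$
Next one draws $\xi'\sim\mathrm{Ga}(pa+b,1+\omega')$, performs step 4, and rescales the $\lambda_j'$ to have sum $\omega'$. This is our sweep with a common factor and another law for $\xi'$. It suffices to prove (2) with $A=CHA_0\ell$, because the extra factor is absorbed by $C_*$.

Outside negligible events, $\xi\omega\le A_0$ and $\xi'\omega'\le A_0$. So we need only show that $\omega'\ge c\,\omega/(H\ell)$.

In the first row, at least $D/2$ indices have $\psi_j\ge1/10$. This holds by assumption at the start and by G2 afterwards. Under W2 we can write $z=Pz+N-PN$, with $N$ standard normal and independent of $Pz$. Outside negligible events, at least $D/4$ of those indices have $|(Pz+N)_j|\ge1/2$, and $\|PN\|^2\le C(n+\ell)=o(D)$.

Hence $r_j^2=\psi_jz_j^2\ge c$ for at least $D/5$ indices. By G2 we have $r_j^2/\psi_j'\ge\min(r_j^2,1)/K$, so $\Upsilon\ge cD/\ell$.

By G1, $\omega\Upsilon/\omega'\sim\mathrm{giG}(2\xi\omega\Upsilon,1,\nu)$. Comparing Laplace transforms shows that this law is the convolution of $\mathrm{giG}(2\xi\omega\Upsilon,1,-\nu)$ with a chi-squared law on $2\nu$ degrees of freedom. By G1 and G2, outside a negligible event,
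$$
\frac{\omega'}{\omega}\ge\frac{\Upsilon}{3\sqrt{A_0\Upsilon}+3p}\ge\frac{c}{H\ell}.
$$
The last step uses that the middle expression increases with $\Upsilon$. ∎

**Proof of Corollary 1.** *Part 1.* We use the following form of [15, Theorem 8.9]. Let $\epsilon\to0$ and $n\epsilon^2\to\infty$. Suppose that the set where the KL divergence and its variation are at most $\epsilon^2$ has prior mass at least $e^{-C_2n\epsilon^2}$. Suppose also that a set of Hellinger $\epsilon$-entropy $O(n\epsilon^2)$ has a complement of prior mass at most $e^{-(C_2+4)n\epsilon^2}$. Then the posterior contracts at rate $\epsilon$.

Take $\epsilon^2=\ell/n$. The network has $O(D)$ parameters. For each $c_1$ there is $c_2$ such that, among parameters bounded by $D^{c_1+2}$, changing each by at most $D^{-c_2}$ changes the function uniformly by at most $1/D$. The gamma density gives
$$
\mathbb P(\lambda_j>x\mid\xi)\le2a\big(1+\log_+(1/(\xi x))\big).
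$$
Consequently $\mathbb P(|w_j|>D^{-c_2}\mid\xi)\le Ca\ell$ whenever $\xi\ge D^{-c_1}$.

Condition on $\xi\in[1,2]$ in every layer. Each nonzero parameter of the teacher is matched to within $D^{-c_2}$ with probability at least $caD^{-c_2}$. All its zero parameters are matched with probability at least $1-CDa\ell\to1$. This gives the prior mass bound $D^{-C_2}$.

Now enlarge $c_1$, and $c_2$ with it. Let the sieve consist of the networks whose parameters are bounded by $D^{c_1+2}$, with at most $k$ of them above $D^{-c_2}$ in absolute value. Its complement has prior mass at most
$$
CD^{-c_1b}+(CDa\ell)^k+CDe^{-cD}.
$$
This is below $D^{-C_2-4}$ for large constants $c_1$ and $k$. Choosing the $k$ positions and discretizing their values shows that the entropy of the sieve is $O(\ell)$.

*Part 2.* We verify A.3 with $B=Cn\ell$. Let $V_t$ be the maximum of $D$ and all variances after sweep $t$. Under $\Pi_{v^{t-1}}$, with probability at least $1/2$ all inputs to the last layer at the design points are bounded by $V_{t-1}^C$. Given these inputs, the vector of outputs is centred Gaussian.

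The likelihood is at most one, so the KL term is at most minus the logarithm of the integrated likelihood. Formula (5), applied to the last layer, gives
$$
\mathrm{KL}(q_t\,\|\,\Pi_{v^{t-1}})\le\|y\|^2+Cn\log V_{t-1},
$$
and $\|y\|^2\le Cn$ w.h.p.

Suppose that $\log V_{t-1}\le(C_0+1+27(t-1))\ell$ and $t\le D^2$. By Donsker–Varadhan, the vector $z$ of all standardized parameters has $\mathbb E_{q_t}\|z\|^2\le D^4$. Except with probability $O(D^{-3})$, we then have $\|z\|^2\le D^7$, and all the variables $E_t$ in (10) exceed $D^{-20}$. Hence $V_t\le D^{27}V_{t-1}$, and induction proves A.3.

Condition (1) now holds for $T=(D/n)^2\ell^{-C}$ and $J=\{1,\dots,s\}$. By $\mathrm{TV}\le d$, convexity, the triangle inequality and Theorem 3,
$$
\mathbb E\,d(p_{\theta^t},p^*)\ge\mathbb E\,\mathrm{TV}\big(p_t(\cdot\mid x),p^*(\cdot\mid x)\big)\ge\tfrac12\mathbb E\,\mathrm{TV}\big(p^*(\cdot\mid x),p^*(\cdot\mid x')\big)-o(1),
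$$
uniformly in $t\le T$. The last expectation is a positive constant because the teacher is not constant. ∎

**Proof of Theorem 4.** Apply Lemma 3 with $A=A_0$. By hypothesis, $\sum_j\tilde\Lambda_j(2t)=o(D\sqrt t)$.

Put $Y_j(i)=\log(\sqrt n\,\zeta_j^i)$. The loss $\Lambda_j$ acts through the increasing map
$$
F(Y)=Y-\tfrac12\log(1+e^{2Y}),\qquad \min(Y,-2\ell)-D^{-4}\le F(Y)\le0 .
$$
The upper bound gives $Y_j(i)\le C\ell$ for $i\ge1$. The lower bound, the starting condition and induction give
$$
Y_j(t)\ge\min_{0\le i\le t}\big(S_j(t)-S_j(i)\big)-C\ell-\tilde\Lambda_j(t).
$$
Combining the two,
$$
\Lambda_j(2t)-\Lambda_j(t)\ge\min_{0\le i\le t}\big(S_j(2t)-S_j(i)\big)-C\ell-\tilde\Lambda_j(2t).
$$
By Donsker's theorem, the minimum exceeds $\sqrt t$ with probability at least $c$, independently over $j$. The left side is always nonnegative and $\ell=o(\sqrt t)$. So w.h.p.
$$
\sum_j\big(\Lambda_j(2t)-\Lambda_j(t)\big)\ge cD\sqrt t .
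$$

For $t<i\le2t$, put $x=n(\zeta_j^{i-1})^2\le D^C$. A marginal Gaussian variance is at least the reciprocal of the corresponding diagonal precision. Therefore
$$
\Lambda_j(i)-\Lambda_j(i-1)=\tfrac12\log(1+x)\le C\ell\,\frac{x}{1+x}\le C\ell\,n\operatorname{Var}_{q_i}(w_j).
$$
Sum over $i$ and $j$, and use $\mathbb E_{q_i}\|w-w^*\|^2\ge\sum_j\operatorname{Var}_{q_i}(w_j)$. ∎
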